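# The Minimum Uplink Time of Wireless Quantized Federated Learning: From the Sum of the Slots to the Longest One

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless federated learning (FL) with channel-adaptive quantization, each user is assigned its own number of bits, transmit energy and time slot, and the uplink lasts for the sum of the slots. We ask whether the same energies can deliver the aggregate, with the same accuracy, in about the time of the longest slot. Let that slot contain $\ell$ real channel uses per model parameter. Let there be $N$ users, each with spectral efficiency above a fixed constant, and put $q=\min\{\ell,\log_2N\}$. We prove that the worst-case minimum uplink time is $(1+o(1))\,\ell\ln q$ channel uses per parameter as $q\to\infty$. First, we derive a lower bound for all protocols, even those with perfect feedback, by tracking the carries generated when many signals are added. We then attain it with a mixed-radix lattice scheme that needs no feedback. Hence the uplink time can be bounded independently of the number of users, but it can exceed the longest slot, and the cut-set bound, by an arbitrarily large factor.

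## I. Introduction

Federated learning lets wireless devices train a common model while keeping their data. In every round, each device sends a high-dimensional update over a shared channel on a limited energy budget. Quantization shortens these messages, and the resolution can be adapted to each user's channel and update. The server, however, needs only a weighted sum of the updates. It is therefore natural to ask how much of the uplink time is unavoidable.

### A. Related Works and Motivation

Bouzinis, Diamantoulakis and Karagiannidis [1] jointly choose the CPU frequencies, transmit energies, time-division multiple access (TDMA) slots and quantization bits. Their users are coupled by one tolerance on the total quantization error. Bit allocation has also been studied under delay and outage constraints [2] and over the multiple-access capacity region [3]. In these works, the server decodes the updates individually.

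The channel can instead perform the addition. For identical Gaussian sources with equal signal-to-noise ratio (SNR), the lattice scheme of Nazer and Gastpar [4] takes $\ell$ channel uses per entry and has distortion below $\mathrm{SNR}^{-\ell}$ times the variance of one source, for every $N$. Thus, for identical users at high SNR, roughly one slot suffices. Later works approach the cut-set bound within gaps that, for a fixed network, do not depend on the SNR [5]–[7]. Fixed-radix number systems were applied to over-the-air FL in [8]. The cut-set bound is known to be very loose when the desired function and the channel are mismatched [9], but here both are real addition.

These results do not settle the situation created by [1], where the users are numerous and differ in both bit depth and SNR. A weak user can afford only small digits, whereas a strong user with many bits needs large digits to finish in time. One could place the large digits above the small ones in amplitude, but the sum of many small digits carries into the higher levels. To our knowledge, it has not been asked whether coding can avoid this obstruction, so that the sum of the slots in [1] can be replaced by their maximum.

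### B. Contributions

The contributions of this paper are the following.

- We prove a lower bound on the uplink time that holds in every dimension and allows arbitrary block codes, shared randomness, biased estimates and perfect feedback. It shows that the cut-set bound on the time needed to compute a sum over the Gaussian multiple-access channel is not tight within any constant factor.
- We convert any feasible allocation of [1] that satisfies the two assumptions of Section II into a simultaneous transmission. It uses no more energy, is at least as accurate, and takes at most $(1+o(1))\,\ell\ln q$ channel uses per parameter. The bound is uniform in $N$ because the common error tolerance limits how many coarsely quantized users can matter.
- We show that the two bounds match in the worst case, including the leading constant.

The view of a signal as a stack of levels comes from [10]. The principle that repeated convolution spreads entropy across scales is from Hochman [11], and Gaussian-smoothed entropies between scales appear in [12]. The upper bound in Lemma 2 is in the spirit of the area law for Gibbs measures [13]. Combining lattice stages with an uncoded stage follows [4].

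## II. System Model

Throughout, $\log$ is to base 2 and information is measured in bits.

### A. FL and quantization model

We consider one global round of [1]. User $n$ has weight $p_n$ and an update $\Delta w_n\in\mathbb R^d$ whose entries have magnitudes in $[\Delta w_n^{\min},\Delta w_n^{\max}]$. The stochastic quantizer spends $b_n=B_n+1$ bits per entry, where $B_n\ge1$ is an integer. It is unbiased, with mean squared error (MSE) at most [1, Lemma 1]
$$J_n^2=\frac{d\,(\Delta w_n^{\max}-\Delta w_n^{\min})^2}{4(2^{B_n}-1)^2}.$$
Put $x_n=p_n\Delta w_n$ and $A_n=p_n\Delta w_n^{\max}>0$. The server needs $S=\sum_nx_n$, which independent quantization delivers with MSE at most $\sum_np_n^2J_n^2$. Define
$$\sigma^2=\sum_n\frac{A_n^2}{4(2^{B_n}-1)^2}.\tag{1}$$

**Assumption 1.** $\Delta w_n^{\min}\le\Delta w_n^{\max}/2$ for all $n$.

This gives $d\sigma^2/4\le\sum_np_n^2J_n^2\le d\sigma^2$. Our lower bound permits the larger error $d\sigma^2$, and our scheme attains the smaller error $d\sigma^2/4$.

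### B. Communication model

User $n$ has channel gain $g_n$, transmit energy $E_n$ and a slot of duration $l_n^{\rm up}$. The bandwidth is $W$ and the noise density is $N_0$. We normalize these as
$$\ell_n=\frac{2Wl_n^{\rm up}}{d},\qquad R_n=\frac{b_n}{\ell_n},\qquad \mathcal E_n=\frac{2g_nE_n}{dN_0}.$$
The allocation in [1] requires the ranges to be known. We treat them as public and ignore the header that carries them, whose size does not grow with $d$. The transmission constraint of [1] then reads
$$\mathcal E_n\ge\ell_n(4^{R_n}-1)=b_n\,\frac{4^{R_n}-1}{R_n}.\tag{2}$$

**Assumption 2.** $R_n\ge6$ for all $n$.

A *design* is a list $(A_n,B_n,\ell_n,\mathcal E_n)_n$ satisfying (2) and Assumption 2. Under TDMA it takes $\sum_n\ell_n$ real channel uses per parameter.

### C. General uplink protocols

As in [1], the channel is known at both ends and constant during the round. We also assume symbol synchronization. After phase correction and scaling, $m$ real channel uses give
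$$Y=\sum_nU_n+Z,\qquad Z\sim\mathcal N(0,I_m).$$

Since the downlink of [1] is instantaneous and error-free, we allow perfect feedback. The $i$-th entry of $U_n$ may be any measurable function of $x_n$, private randomness, shared randomness $\Omega$, and $Y_1,\dots,Y_{i-1}$. The estimate $\hat S$ is any measurable function of $(\Omega,Y)$.

A protocol is *admissible* for a design if, for all inputs $x_n\in[-A_n,A_n]^d$,
$$\mathbb E\|U_n\|^2\le d\,\mathcal E_n\quad\forall n,\qquad \mathbb E\|\hat S-S\|^2\le d\sigma^2 .\tag{3}$$
With reliable decoding, the TDMA scheme meets (3) on all these inputs.

## III. Uplink Time Analysis

We first show that users with different rates obstruct each other, even when all their slots have the same length. For integers $0=r_0<r_1<\dots<r_K$ with $r_1\ge6$, define
$$s=\sum_{k=1}^Kr_k,\qquad \nu_k=\frac{r_k-r_{k-1}}{\gcd(r_{k-1},r_k)},$$
$$\theta=\sum_{k=1}^K\frac{\nu_k}{r_k},\qquad \Phi=\sum_{k=1}^K\Big(1-\frac{r_{k-1}}{r_k}\Big).$$

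**Theorem 1.** *Let $\ell\ge s$ be an integer. Consider the design with $K$ classes of $8^s$ users each, in which a user of class $k$ has*
$$\ell_n=\ell,\qquad b_n=\ell r_k,\qquad A_n=2^{b_n},\qquad \mathcal E_n=\ell\,4^{r_k}.$$
*For every $d\ge1$, every admissible protocol satisfies*
$$\max\Big\{\frac md,\ \ell\Big\}\ \ge\ \ell\,\frac{\Phi-3\theta}{1+9\theta}.\tag{4}$$

*Proof:* See Appendix A. ∎

To interpret (4), consider the signal levels above the noise. A user of class $k$ reaches only the lowest $r_k$ levels. Within them it must convey about $\ell(r_k-r_{k-1})$ bits per parameter beyond what the weaker classes convey. This requires $\ell(1-r_{k-1}/r_k)$ further dimensions per parameter. The dimensions already in use offer no free room at higher levels, because the weaker users' carries fill it.

For example, let $r_k=\rho^k$ for $k\ge1$, with an integer $\rho\to\infty$ and $K$ fixed. Then $\theta\le3/\rho$ and $\Phi\ge K(1-1/\rho)$, so $m/d\ge(K-o(1))\ell$. Each class costs a full slot of its own.

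## IV. Uplink Time Minimization

### A. Problem Formulation

For a given design, let $m^*(d)$ be the least length of an admissible protocol. We seek
$$\Lambda(\ell,N)=\sup\ \limsup_{d\to\infty}\frac{m^*(d)}d,$$
where the supremum is over designs with at most $N$ users and $\max_n\ell_n\le\ell$. The corresponding value for TDMA is $N\ell$.

**Theorem 2.** *There is an absolute constant $c$ such that, whenever $q=\min\{\ell,\log N\}\ge3$,*
$$\ell\,(\ln q-3\ln\ln q-c)\ \le\ \Lambda(\ell,N)\ \le\ (\ell+1)\big(\ln q+11\sqrt{\ln q}+34\big).$$
*In particular, $\Lambda(\ell,N)=(1+o(1))\,\ell\ln q$ as $q\to\infty$.*

Thus the worst ratio of the minimum uplink time to the longest slot is asymptotically $\ln\ell$ when $N\ge2^\ell$, and $\ln\ln N$ when $N\le2^\ell$.

### B. Proposed Solution

The upper bound in Theorem 2 follows from the next result.

**Proposition 1.** *Let $\ell\ge1$, $N\ge2$ and $q=\min\{\ell,\log N\}$. For a design with at most $N$ users and $\max_n\ell_n\le\ell$, put*
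$$\lambda=(\ell+1)\big(\ln q+11\sqrt{\ln q}+34\big),\qquad \Gamma=\sum_n(2^{b_n}+4).$$
*If $d\ge32\ln(29\lambda\Gamma^2)$, there is a deterministic protocol without feedback that has $m\le\lambda d$, meets the energy constraints, and has MSE at most $d\sigma^2/4$. Outside an event of probability at most $\lambda e^{-d/32}$, its error equals $\sigma Z_0/3$, where $Z_0\sim\mathcal N(0,I_d)$ is independent of that event.*

In this subsection, $|v|=\|v\|/\sqrt d$ for $v\in\mathbb R^d$. We use a classical lattice.

**Lemma 1** (Rogers [14]). *In the norm $|\cdot|$, there is a lattice $\mathcal L\subset\mathbb R^d$ with minimum distance at least $8/3$ and covering radius at most $4$.*

*Proof:* Start from any full-rank lattice with minimum distance at least $8/3$. If some $v\in\frac13\mathcal L$ is at distance at least $8/3$ from $\mathcal L$, replace $\mathcal L$ by $\mathcal L\cup(\mathcal L+v)\cup(\mathcal L-v)$. This preserves the distance bound and divides the covolume by 3, so the process stops. The final covering radius $\mu$ satisfies $\mu\le\mu/3+8/3$. ∎

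*Proof of Proposition 1:* Scale the inputs so that $\sigma=1$. Then (1) gives the Kraft-type inequality
$$\sum_nA_n^2\,4^{-b_n}\le1.\tag{5}$$
Hence $|x_n|\le2^{b_n}$. Call user $n$ *active* if $A_n>1$. By (5), at most $4^b$ active users have $b_n\le b$.

*1) Groups.* Let $u=2+\sqrt{\ln q}$ and $\rho_k=6e^{ku}$. Group $k\ge0$ consists of the active users with $\rho_k\le R_n<\rho_{k+1}$. Set
$$\kappa_0=\tfrac13,\quad\gamma_0=1,\qquad \kappa_k=1-\tfrac1u,\quad\gamma_k=2^{\rho_k/(2u)}\quad(k\ge1).$$

*2) Number systems.* Group $k$ uses the place values $2^{\beta_{k,j}}$, where
$$\beta_{k,0}=0,\qquad\beta_{k,j+1}=\beta_{k,j}+\kappa_k\max\{\rho_k,\ \beta_{k,j}/\ell\}.\tag{6}$$
The radix grows with the significance of the digit. This is affordable because a user with many bits must have a high rate.

User $n$ of group $k$ uses the positions $j$ with $\beta_{k,j}<b_n$. Let $t_n$ be their number. Every increment in (6) is at least 2, so $t_n\le b_n$. Since $b_n\le\ell R_n$, the increments at these positions are at most $\kappa_kR_n$.

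The sequence (6) reaches $\ell\rho_k$ in $\lceil\ell/\kappa_k\rceil$ steps. After that it is multiplied by $1+\kappa_k/\ell$ at each step. Using $b_n<\ell\rho_ke^u$ and $\ln(1+x)\ge x/(1+x)$, we obtain
$$t_n\le\Big(1+\frac{\ell}{\kappa_k}\Big)(1+u)+1\le\begin{cases}3(\ell+1)(u+1),&k=0,\\(\ell+1)(u+4),&k\ge1.\end{cases}\tag{7}$$

*3) Digits.* Put $e_{n,t_n}=x_n$. For $j=t_n-1,\dots,0$, let $a_{n,j}\in\mathcal L$ be a point nearest to $2^{-\beta_{k,j}}e_{n,j+1}$, and set $e_{n,j}=e_{n,j+1}-2^{\beta_{k,j}}a_{n,j}$. Then $|e_{n,j}|\le4\cdot2^{\beta_{k,j}}$ for $0\le j\le t_n$. Consequently,
$$x_n=\sum_{j<t_n}2^{\beta_{k,j}}a_{n,j}+e_{n,0},\qquad|e_{n,0}|\le4,$$
$$|a_{n,j}|\le4\cdot2^{\kappa_kR_n}+4\le5\cdot2^{\kappa_kR_n}.\tag{8}$$
Unused digits are zero. An inactive user has no digits and sets $e_{n,0}=x_n$.

*4) Transmission.* A *block* consists of $d$ channel uses. Let
$$P=1+\lceil u^{-1}\ln(8uq)\rceil\le4+u^{-1}\ln q.$$
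Group 0 has its own frame of blocks. The groups $k\ge1$ share $P$ further frames according to $k\bmod P$. In block $j$ of its frame, user $n$ of group $k$ sends $\gamma_ka_{n,j}$. In one last block, every user sends $3e_{n,0}$. By (7), the number of blocks is at most
$$1+(\ell+1)\big[3(u+1)+(u+4)(4+u^{-1}\ln q)\big]\le\lambda .$$

*5) Energy.* An inactive user spends at most $9\le\mathcal E_n$ per parameter. For an active user, $b_n\ge2$ and $\kappa_kR_n\ge2$, so by (8) it spends at most
$$25\,b_n\gamma_k^24^{\kappa_kR_n}+144\le30\,b_n\gamma_k^24^{\kappa_kR_n}.$$
By (2), it suffices to show that $31R_n\gamma_k^24^{\kappa_kR_n}\le4^{R_n}$.

For $k=0$, this is $31R_n\le4^{2R_n/3}$, which holds for $R_n\ge6$.

For $k\ge1$, we have $\gamma_k^24^{\kappa_kR_n}\le4^{R_n}2^{-R_n/u}$. Moreover, $R_n\ge6e^u\ge\max\{44,9u^2\}$. Therefore $2^{R_n/u}\ge8^{\sqrt{R_n}}\ge31R_n$.

*6) Decoding.* Let $\mathcal G$ be the event that the noise has $|\cdot|$-norm below $5/4$ in every block except the last. By Gaussian concentration, $\Pr(\mathcal G^c)\le\lambda e^{-d/32}$.

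Let $T_{k,j}\in\mathcal L$ be the sum of $a_{n,j}$ over group $k$. In each block, the server processes the groups in decreasing order of $k$. For each group it rounds to $\gamma_k\mathcal L$ and subtracts the result. We claim that on $\mathcal G$ it recovers every $T_{k,j}$.

Suppose the higher groups have been removed correctly. Any remaining interferers are active users with $R_n<\bar R:=\rho_{k-P+1}$, and hence $b_n\le\ell\bar R$. If there are any, then $\bar R\ge6$, and by (5) their number is at most
$$\min\{N,4^{\ell\bar R}\}\le4^{q\bar R}.$$
Each contributes norm at most $5\cdot2^{\bar R}$. The choice of $P$ gives $\log\gamma_k=\bar Re^{(P-1)u}/(2u)\ge4q\bar R$. The interference therefore has norm at most
$$5\cdot2^{(2q+1)\bar R}\le\tfrac5{64}\,2^{4q\bar R}\le\gamma_k/12.$$
Interference and noise together have norm below $\gamma_k/12+5/4\le4\gamma_k/3$. This is at most half the minimum distance of $\gamma_k\mathcal L$, which proves the claim.

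*7) Estimate.* The server forms $\sum_{k,j}2^{\beta_{k,j}}\hat T_{k,j}$ from the decoded points and projects it onto $\{|v|\le\Gamma\}$. This ball contains the true value $\sum_n(x_n-e_{n,0})$. The server then adds one third of the last received block.

The error is $Z_0/3+v$, where $Z_0$ is the noise of the last block. The vector $v$ is independent of $Z_0$, vanishes on $\mathcal G$, and satisfies $|v|\le2\Gamma$. Hence
$$\mathbb E|\hat S-S|^2\le\tfrac19+4\Gamma^2\lambda e^{-d/32}\le\tfrac14.\qquad∎$$

### C. Optimality of the Proposed Solution

*Proof of Theorem 2:* Only the lower bound remains. By increasing $c$, we may assume that $q$ is large. Put
$$a=\lceil\ln q\rceil,\qquad L=\big\lfloor\log\big(q/(8a^3)\big)\big\rfloor.$$
Start from $r_1=a^2$. For $i=0,\dots,L-1$, go from $a^22^i$ to $a^22^{i+1}$ in $a$ steps of size $a2^i$. Each step divides the rate from which it starts, so $\nu_k=1$ for all $k$. Moreover,
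$$\theta\le\frac3a,\qquad s\le a^32^{L+1}\le\frac q4,\qquad\Phi=1+L\sum_{j=a+1}^{2a}\frac1j.$$
The last sum lies between $\ln2-1/(2a)$ and $\ln2$, and $L\le2a$. Therefore
$$\ln q-3\ln a-\ln16\le\Phi\le1+\ln q.$$

Apply Theorem 1 with slot length $\lfloor\ell\rfloor\ge s$. Its design has $K8^s\le2^{4s}\le N$ users. Since $\theta\Phi=O(1)$, the right side of (4) is at least
$$\lfloor\ell\rfloor\,(\ln q-3\ln\ln q-O(1)).$$
This exceeds $\lfloor\ell\rfloor$, so it is a lower bound on $m/d$. Replacing $\lfloor\ell\rfloor$ by $\ell$ changes it by at most $\ln q\le\ell$, which is absorbed in $c$. ∎

## V. Performance Evaluation

The comparisons in this section are analytical.

### A. Effect on the convergence time

Proposition 1 uses no more transmit energy than the given design, so the computation phase of [1] is unaffected. The convergence analysis of [1] uses the quantizer only through the zero mean and second moment of the aggregate error (its Lemmas 2 and 4). If decoding failures are neglected, as they are in (2), that analysis applies unchanged.

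Taking $\ell=\max_n\ell_n\ge1$, the term $\sum_nl_n^{\rm up}$ in the round duration can thus be replaced by
$$\Big(\max_nl_n^{\rm up}+\frac d{2W}\Big)\big(\ln q+11\sqrt{\ln q}+34\big).$$
The constants are not optimized, and this expression improves on TDMA only when there are many users. The lower bound likewise concerns very large networks. Our results describe the scaling and do not predict a gain for the ten users simulated in [1].

### B. Comparison with baselines

Suppose that the server decodes every message, without feedback. The sum-rate constraint requires
$$\frac m{2d}\log\Big(1+\frac dm\sum_n\mathcal E_n\Big)\ge\sum_nb_n.$$
For identical users with equality in (2), this forces $m/d\ge N\ell$. Non-orthogonal access alone therefore does not remove the dependence on $N$.

For independent inputs without feedback, the cut-set bound requires, for each set $T$ of users, that $\frac m2\log(1+\frac dm\sum_{n\in T}\mathcal E_n)$ be at least the rate needed to describe $\sum_{n\in T}x_n$ with MSE $d\sigma^2$. That rate is at most $\frac d2\log^+(\sum_{n\in T}A_n^2/\sigma^2)$.

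The design of Theorem 1 has $\sigma^2\ge N$, so this rate is at most $d\ell r_k$, where $k$ is the highest class in $T$. Every cut-set constraint is therefore satisfied at $m=\ell d$. On the designs of Section IV-C, the cut-set bound misses the entire factor $\ln q$.

### C. Role of the assumptions

A user with $R_n<6$ can shorten its slot to $b_n/6$. Since $(4^R-1)/R\ge\ln4$, this multiplies its energy by at most an absolute constant. At that cost, Proposition 1 covers allocations that violate Assumption 2.

Some condition like Assumption 1 is necessary. If $\Delta w_n^{\min}=\Delta w_n^{\max}$, the quantizer of [1] is exact. With $A_n=3^n$, the aggregate then determines all $Nd$ signs, and no bound independent of $N$ is possible.

## VI. Conclusions

We determined how far the uplink of wireless quantized FL can be shortened with the energies and accuracy held fixed. The sum of the slots can be replaced by the longest slot times $(1+o(1))\ln\min\{\ell,\log N\}$. In the worst case no protocol does better, even with perfect feedback. The second-order term and the minimum time of each individual design remain open.

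## Appendix A: Proof of Theorem 1

By adding idle channel uses, assume that $m\ge\ell d$. A user of class $k$ then has $\mathbb E\|U_n\|^2\le m4^{r_k}$. The design has $N=K8^s\le2^{4s}$ users, and (1) gives $N\le\sigma^2\le4N$.

Draw the $x_n$ independently and uniformly from their cubes. Let $\xi_n$ consist of $x_n$ and the private randomness of user $n$. Let $O=(\Omega,Y)$ be the transcript, so that $U_n$ is a function of $(\xi_n,O)$. For a set $T$ of users, write $\xi_T=(\xi_n)_{n\in T}$ and $V_T=\sum_{n\in T}U_n$. The symbols $G,G'$, with or without indices, denote fresh independent standard Gaussian vectors in $\mathbb R^m$.

For integers $0\le i<j$, define
$$H_i(T)=I(V_T;V_T+2^iG\mid O),\qquad D_{i,j}(T)=H_i(T)-H_j(T).$$
The quantity $D_{i,j}(T)$ measures the information that $V_T$ holds between levels $i$ and $j$. Adding independent noise does not decrease differential entropy, so
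$$D_{0,j}(T)\le mj.\tag{9}$$

**Choice of a nearly independent family.** A *1-family* is one user of class 1. For $k\ge2$, a *$k$-family* consists of one user of class $k$, called its *head*, and $4^{r_k}$ disjoint $(k-1)$-families. A $K$-family contains at most $4^s$ users of each class, so we can form $2^s$ disjoint $K$-families.

Let $\xi$ collect all the $\xi_n$. Even with feedback, $h(Y\mid\xi,\Omega)=h(Z)$. Also, $\mathbb E\|Y\|^2\le m(1+N2^{r_K})^2$. Thus
$$I(\xi;O)\le h(Y)-h(Z)\le m\log(1+N2^{r_K})\le(5s+1)m\le2^sm.$$
Since the $\xi_n$ are independent, one of the $K$-families, say $\mathcal T$, satisfies
$$I(\xi_{\mathcal T};O)\le m.\tag{10}$$
We fix this family. For disjoint $T_1,\dots,T_M\subseteq\mathcal T$ with union $T$, independence of the $\xi_n$ also gives
$$\mathbb E\,\mathrm{KL}\Big(P_{\xi_T|O}\,\Big\|\prod_{\mu}P_{\xi_{T_\mu}|O}\Big)=I(\xi_T;O)-\sum_\mu I(\xi_{T_\mu};O)\le m.\tag{11}$$

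The next lemma relates $H_0(T)$ to the information that the server receives about $T$.

**Lemma 2.** *For $T\subseteq\mathcal T$, let $\phi(T)=I(\xi_T;O\mid\xi_{T^c})$, where the complement is taken among all users. Then*
$$H_0(T)-\tfrac12m\le\phi(T)\le H_0(T)+\tfrac72m.$$

*Proof:* We have $\phi(T)=I(\xi_T;O)+\psi$, where $\psi=I(\xi_T;\xi_{T^c}\mid O)$. By (10), $\psi\le\phi(T)\le\psi+m$.

Put $F=V_T+G$ and $Y_T=Y-V_{T^c}=V_T+Z$. Then $H_0(T)=I(\xi_T;F\mid O)$, and $Y_T$ is a function of $(\xi_{T^c},O)$. Hence
$$H_0(T)\le\psi+I(\xi_T;F\mid\xi_{T^c},O)\le\psi+h(F-Y_T)-h(G)=\psi+m/2,$$
which proves the first inequality.

For the second, use
$$\psi\le H_0(T)+I(\xi_T;\xi_{T^c}\mid O,F).$$
Multiplying the channel transition densities shows that, given $(O,F)$, the law of $(\xi_T,\xi_{T^c})$ has density proportional to
$$\exp\big(-\tfrac12\|Y_T-V_T\|^2-\tfrac12\|F-V_T\|^2\big)$$
with respect to the product prior. This holds with feedback as well. Once $O$ is fixed, $V_T$ depends only on $\xi_T$, and $Y_T$ only on $\xi_{T^c}$.

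Given $\xi_{T^c}$ too, the law of $\xi_T$ is therefore $P_{Y_T}$, where $P_y\propto e^{\langle y,V_T\rangle}P_0$ is an exponential family determined by $(O,F)$. Let $\bar V(y)$ be the mean of $V_T$ under $P_y$. In nats,
$$\mathrm{KL}(P_y\|P_{y'})+\mathrm{KL}(P_{y'}\|P_y)=\langle y-y',\bar V(y)-\bar V(y')\rangle .$$
Let $Y_T'$ be a conditionally independent copy of $Y_T$ given $(O,F)$. By convexity of relative entropy, symmetry and Cauchy–Schwarz, again in nats,
$$\begin{aligned}I(\xi_T;\xi_{T^c}\mid O,F)&\le\mathbb E\,\mathrm{KL}(P_{Y_T}\|P_{Y_T'})\\&=\mathbb E\big\langle Y_T-\mathbb E[Y_T|O,F],\ V_T-\mathbb E[V_T|O,F]\big\rangle\\&\le\big(\mathbb E\|Y_T-F\|^2\ \mathbb E\|V_T-F\|^2\big)^{1/2}=\sqrt2\,m.\end{aligned}$$
This is less than $5m/2$ bits. ∎

A user has little effect above its own power level.

**Lemma 3.** *If $T=T'\cup\{n\}$ with $n\notin T'$, and $\mathbb E\|U_n\|^2\le m4^j$, then $H_j(T)\le H_j(T')+m$.*

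*Proof:* Let $F=V_T+2^jG$ and $F'=V_{T'}+2^jG'$. By the chain rule and data processing,
$$H_j(T)\le I(F';F\mid O)+I(V_T;F\mid F',O)\le H_j(T')+h(F-F')-h(2^jG).$$
Since $\mathbb E\|F-F'\|^2\le3m4^j$, the last difference is at most $\frac m2\log3<m$. ∎

The next lemma describes the carries. Adding $4^t$ signals reproduces their average information $t$ levels higher, with a loss that does not depend on $t$.

**Lemma 4.** *Let $0\le i<j$.*

*(a) If $T'\subseteq T\subseteq\mathcal T$, then $D_{i,j}(T)\ge D_{i,j}(T')-m$.*

*(b) If $T\subseteq\mathcal T$ is the disjoint union of $T_1,\dots,T_M$, where $M=4^t$ for an integer $t\ge1$, then*
$$D_{i+t,j+t}(T)\ge\frac1M\sum_{\mu=1}^MD_{i,j}(T_\mu)-2m.$$

*Proof:* See Appendix B. ∎

**Induction over the classes.** Let $\alpha_0=0$. For $k\ge1$, let $\alpha_k$ be the minimum of $D_{0,r_k}(T)/r_k$ over the $k$-families $T$ used in the construction of $\mathcal T$. Fix such a family, with head $n$, and put $T'=T\setminus\{n\}$. We first show that
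$$D_{0,r_k}(T')\ge r_k\alpha_{k-1}-(1+3\nu_k)m.\tag{12}$$
For $k=1$ this is trivial, because $T'$ is empty. For $k\ge2$, Lemma 4(a) applied to one subfamily gives
$$D_{0,r_{k-1}}(T')\ge r_{k-1}\alpha_{k-1}-m.\tag{13}$$

Let $w=\gcd(r_{k-1},r_k)$ and cut $[0,r_k]$ into windows of length $w$. Fix a window $[j,j+w]\subseteq[r_{k-1},r_k]$. For any window $[i,i+w]\subseteq[0,r_{k-1}]$, partition the $4^{r_k}$ subfamilies $T_\mu$ of $T'$ into collections of size $4^{j-i}$. Apply Lemma 4(b) to each collection and Lemma 4(a) to its union. Averaging over the collections gives
$$D_{j,j+w}(T')\ge4^{-r_k}\sum_\mu D_{i,i+w}(T_\mu)-3m.$$
Now average over the $r_{k-1}/w$ choices of $i$. The sums telescope, and we obtain
$$D_{j,j+w}(T')\ge w\alpha_{k-1}-3m.$$
There are $\nu_k$ choices of $j$. Adding these inequalities to (13) proves (12).

Next we add the head. The chain rule gives $\phi(T)-\phi(T')=I(\xi_n;O\mid\xi_{T^c})$. From $(O,\xi_{T^c})$ one can form the estimate $\hat x_n=\hat S-\sum_{v\notin T}x_v$, whose error is
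$$\hat x_n-x_n=\hat S-S+\sum_{v\in T'}x_v.$$
By (3) and Minkowski's inequality,
$$\frac1d\,\mathbb E\|\hat x_n-x_n\|^2\le\Big(2\sqrt N+\sqrt{N/3}\;2^{\ell r_{k-1}}\Big)^2\le7N4^{\ell r_{k-1}}.$$
Since $h(x_n)=d(\ell r_k+1)$, the Gaussian maximum-entropy bound yields
$$\begin{aligned}\phi(T)-\phi(T')&\ge d(\ell r_k+1)-\frac d2\log\big(14\pi eN4^{\ell r_{k-1}}\big)\\&\ge d\big[\ell(r_k-r_{k-1})-3s\big],\end{aligned}\tag{14}$$
where we used $\log N\le4s$ and $s\ge6$.

Lemma 2 gives $H_0(T)-H_0(T')\ge\phi(T)-\phi(T')-4m$. Lemma 3 gives $H_{r_k}(T)-H_{r_k}(T')\le m$. Combining these with (12) and (14), and using $6+3\nu_k\le9\nu_k$, we get
$$\alpha_k\ge\alpha_{k-1}+\frac{d\,[\ell(r_k-r_{k-1})-3s]-9\nu_km}{r_k}.$$

Finally, sum over $k$. We have $\alpha_K\le m$ by (9), as well as $s\le\ell$ and $\sum_k1/r_k\le\theta$. Therefore
$$m\ge d\ell(\Phi-3\theta)-9\theta m,$$
which is (4). ∎

## Appendix B: Proof of Lemma 4

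For a set $T$ of users, define the fine and coarse observations
$$F=V_T+2^iG,\qquad C=F+\sqrt{4^j-4^i}\,G'.$$
The identity $h(F\mid C,O)=h(F\mid O)+h(C\mid F,O)-h(C\mid O)$ gives
$$D_{i,j}(T)=h(F\mid C,O)-mi-\frac m2\log\big(2\pi e(1-4^{i-j})\big).\tag{15}$$

*Part (a).* Form $F,C$ from $T'$, and let $V=V_{T\setminus T'}$. Then $F+V$ and $C+V$ are the corresponding observations for $T$, and
$$h(F+V\mid C+V,O)\ge h(F\mid C,V,O)\ge h(F\mid C,O)-I(F,C;V\mid O).$$
By data processing and (11), the last term is at most $m$. The claim follows from (15).

*Part (b).* Given the transcript, the summands are dependent, so the usual entropy power inequality does not apply. We use instead the entropy form of the geometric Brascamp–Lieb inequality [15]:

> If unit vectors $v_\mu\in\mathbb R^M$ and numbers $c_\mu>0$ satisfy $\sum_\mu c_\mu v_\mu v_\mu^\top=I_M$, then $h(X)\le\sum_\mu c_\mu h(v_\mu^\top X)$ for every random vector $X\in\mathbb R^M$ with finite entropy and second moment.

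The same inequality holds for a random $M\times m$ matrix $X$. Indeed, apply it to each column given the preceding columns, and use that conditioning reduces entropy.

Take the vertices $v_0,\dots,v_M$ of a regular simplex. They satisfy $\sum_\mu v_\mu=0$ and the hypothesis above with $c_\mu=M/(M+1)$. The Gram determinant of $v_1,\dots,v_M$ is $(1+1/M)^{M-1}/M\le e/M$.

Given random vectors $\mathbf F=(F_1,\dots,F_M)$ in $\mathbb R^m$, define $X$ by $v_\mu^\top X=F_\mu^\top$ for $\mu\ge1$. Then $v_0^\top X=-\sum_\mu F_\mu^\top$ and $h(X)\ge h(\mathbf F)+\frac m2\log(M/e)$. Since $M>e$, it follows that
$$h\Big(\sum_\mu F_\mu\Big)\ge\frac{M+1}Mh(\mathbf F)-\sum_\mu h(F_\mu)+\frac m2\log\frac Me.\tag{16}$$

Now form $F_\mu,C_\mu$ from $T_\mu$ with independent noises. Put $\mathbf C=(C_1,\dots,C_M)$ and $\Sigma=\sum_\mu h(F_\mu\mid C_\mu,O)$. By (11) and data processing,
$$h(\mathbf F\mid O)\ge\sum_\mu h(F_\mu\mid O)-m.$$
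Also, $h(\mathbf C\mid O)\le\sum_\mu h(C_\mu\mid O)$ and $h(\mathbf C\mid\mathbf F,O)=\sum_\mu h(C_\mu\mid F_\mu,O)$. Hence
$$h(\mathbf F\mid\mathbf C,O)\ge\Sigma-m.$$
Moreover, $\sum_\mu h(F_\mu\mid\mathbf C,O)\le\Sigma$. Applying (16) conditionally on $(\mathbf C,O)$ gives
$$\begin{aligned}h\Big(\sum_\mu F_\mu\,\Big|\sum_\mu C_\mu,O\Big)&\ge h\Big(\sum_\mu F_\mu\,\Big|\,\mathbf C,O\Big)\\&\ge\frac\Sigma M+mt-\Big(\frac54+\frac{\log e}2\Big)m\ \ge\ \frac\Sigma M+mt-2m.\end{aligned}$$
The vectors $\sum_\mu F_\mu$ and $\sum_\mu C_\mu$ are the fine and coarse observations of $V_T$ at levels $i+t$ and $j+t$. Substituting (15) on both sides proves the claim. ∎

## References

[1] P. S. Bouzinis, P. D. Diamantoulakis, and G. K. Karagiannidis, "Wireless quantized federated learning: A joint computation and communication design," arXiv:2203.05878, 2022.

[2] Y. Wang, Y. Xu, Q. Shi, and T.-H. Chang, "Quantized federated learning under transmission delay and outage constraints," *IEEE J. Sel. Areas Commun.*, vol. 40, no. 1, 2022.

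[3] W.-T. Chang and R. Tandon, "Communication efficient federated learning over multiple access channels," arXiv:2001.08737, 2020.

[4] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, no. 10, 2007.

[5] R. Soundararajan and S. Vishwanath, "Communicating the difference of correlated Gaussian sources over a MAC," arXiv:0812.1091, 2008.

[6] J. Zhan, S. Y. Park, M. Gastpar, and A. Sahai, "Linear function computation in networks: Duality and constant gap results," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 4, 2013.

[7] S.-W. Jeon, C.-Y. Wang, and M. Gastpar, "Computation over Gaussian networks with orthogonal components," arXiv:1310.7112, 2013.

[8] A. Şahin, "Over-the-air computation based on balanced number systems for federated edge learning," *IEEE Trans. Wireless Commun.*, 2024.

[9] N. Karamchandani, U. Niesen, and S. Diggavi, "Computation over mismatched channels," arXiv:1204.5059, 2012.

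[10] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[11] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, vol. 180, 2014.

[12] E. Breuillard and P. P. Varjú, "Entropy of Bernoulli convolutions and uniform exponential growth of linear groups," *J. Anal. Math.*, vol. 140, 2020.

[13] M. M. Wolf, F. Verstraete, M. B. Hastings, and J. I. Cirac, "Area laws in quantum systems: Mutual information and correlations," *Phys. Rev. Lett.*, vol. 100, 070502, 2008.

[14] C. A. Rogers, "A note on coverings and packings," *J. London Math. Soc.*, vol. 25, 1950.

[15] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, vol. 19, 2009.
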